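# What off-policy Monte Carlo agents can be made to believe

Claude

*Autonomous unpublished manuscript*

**Abstract.** An off-policy Monte Carlo agent whose behaviour policy varies need not learn the correct Q-values. This paper asks what it can learn instead, and answers for every finite episodic MDP. Put a price on each action, leaving at least one action free in each state, and discard the histories that exceed some budget. The possible limits of a Q-value are exactly the mixtures of the values so obtained, together with their limit points. Each can be reached almost surely while every history is generated infinitely often. No adaptive choice of behaviour policies can produce any other. When exploration decays like a power of the episode number, the prices are the decay exponents and the limit is explicit. For instance, data from a Boltzmann learner can make every fully stochastic policy look nearly optimal for ever.

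**Keywords:** Monte Carlo agents, off-policy, importance sampling, vanishing exploration, reinforcement learning

## 1 Off-policy Monte Carlo

An off-policy Monte Carlo agent estimates the Q-values of a Markov *evaluation policy* $\pi$ in an episodic Markov decision process (MDP). During episode $n$ it follows a Markov *behaviour policy* $\rho_n$, with $\rho_n(a|s)>0$ whenever $\pi(a|s)>0$. Here $\rho_n$ may depend in any way on the information $\mathcal F_{n-1}$ available before that episode.

**Assumption 1** *Throughout the paper:*

*(a) There are finitely many states and actions.*
*(b) From any state, every policy terminates in finite expected time.*
*(c) Each reward has finite variance.*

Write $\mathcal S$ for the non-terminal states. A policy that could survive $|\mathcal S|$ steps with certainty would yield a set of states in which the agent could stay for ever. So episode lengths have geometric tails, uniformly over policies and starting states. Let $G\ge1$ bound their expectations.

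Fix a state-action pair $x$ that some policy can reach. A *continuation* $h$ is the part of an episode from its first use of $x=(s_0,a_0)$ to termination, ignoring rewards. Its *decisions* are the later pairs $(s_k,a_k)$, for $1\le k\le|h|$. Let $\mathcal H$ be the set of continuations that are possible under $\pi$, and let $R$ be the total reward from $x$ onwards. The correct Q-value is $Q^\pi(x)=\mathrm E_\pi[R]$. The notation $\mathrm E_\pi[Y;B]$ means $\mathrm E_\pi[Y1_B]$.

The weight of a continuation, and its basic property, are

$$w_n(h)=\prod_{k=1}^{|h|}\frac{\pi(a_k|s_k)}{\rho_n(a_k|s_k)},\qquad \mathrm E_{\rho_n}[w_nY]=\mathrm E_\pi[Y].\tag{1}$$

Let $I_n$ indicate that episode $n$ uses $x$. The agent keeps the totals

$$N_n=\sum_{j\le n}I_j,\qquad W_n=\sum_{j\le n}I_jw_j,\qquad WR_n=\sum_{j\le n}I_jw_jR_j.$$

*Ordinary importance sampling* reports $Q^o_n=WR_n/N_n$, and *weighted importance sampling* reports $Q^w_n=WR_n/W_n$. Both are determined by the point

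$$z_n=(W_n/N_n,\;WR_n/N_n).$$

Lévy's extension of the Borel-Cantelli lemmas [13, §12.15] will be used several times. It says that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. In that case, the number of occurrences is asymptotic to the partial sum. So, setting

$$p_n=\mathrm E[I_n|\mathcal F_{n-1}],\qquad \Lambda_n=16+\sum_{j\le n}p_j,$$

one has $N_n/\Lambda_n\to1$ almost surely on the event $\Lambda_n\to\infty$. The constant 16 only serves to keep iterated logarithms positive.

## 2 Varying the behaviour policy: prices and budgets

Armstrong [1] studied the behaviour policies $\rho_n=(1-\theta_n)\pi+\theta_n\pi'_n$. He proved that both algorithms are correct in the limit if $\theta_n$ approaches 1 slowly enough. He also showed that both can fail, even if every history is generated infinitely often. Later work on adaptively collected data, such as [4], gives further conditions for correct estimates. But suppose no such condition holds, and the estimate settles down all the same. Where can it settle?

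Examples of wrong limits are known. They go back to Feller's unfavourable "fair" games [3], and Thijssen and Kappen [12, Example 2] give one for importance sampling. The closest result is Pinsky's [7], on sums of rare, large, independent terms. It applies to the weight of a single history under deterministic behaviour policies, and gives conditions for convergence in distribution to a constant or to a Dickman law. For a fixed proposal, the principle that $n$ samples only see weights below about $n$ underlies the work of Chatterjee and Diaconis [2]. Sachdeva, Su and Joachims [10] compute the bias caused by actions of probability zero. None of these determines the set of possible limits in an MDP.

That set is described by the following objects.

**Definition 1.** *A* tariff *assigns a price $c(s,a)\in[0,\infty]$ to each pair, with at least one price equal to zero in each state. The* cost *$c(h)$ is the total price of the decisions of $h$. A* budget set *is a set*

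$$B=\{h\in\mathcal H: c(h)<b\},$$

*for some tariff $c$ and some $0<b<\infty$.*

For a given tariff, only finitely many sums of prices lie below any finite bound. Define:

- $K$, the closed convex hull of the points $z(B)=(\pi(B),\mathrm E_\pi[R;B])$, over all budget sets;
- $J^o$, the smallest closed interval containing every $\mathrm E_\pi[R;B]$;
- $J^w$, the smallest closed interval containing every $\mathrm E_\pi[R\,|\,B]$ with $B$ non-empty.

**Theorem 1.** *However the behaviour policies are chosen, the following hold almost surely.*

*(i) If $N_n\to\infty$, then $[\liminf Q^o_n,\limsup Q^o_n]$ meets $J^o$.*
*(ii) If $W_n\to\infty$, then $[\liminf Q^w_n,\limsup Q^w_n]$ meets $J^w$.*
*(iii) If $N_n\to\infty$ and $z_n$ converges, then its limit lies in $K$.*

Section 3 contains the proof. The theorem needs no regularity of the $\rho_n$, and it cannot be improved:

**Theorem 2.** *Every point of $J^o$, $J^w$ or $K$ is the almost sure limit of $Q^o_n$, $Q^w_n$ or $z_n$, respectively, for some deterministic sequence of behaviour policies. The sequence can be chosen so that every possible episode history is almost surely generated infinitely often.*

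For example, suppose that $x$ ends the episode with reward 1 half of the time. Otherwise it leads to a final choice between two actions, equiprobable under $\pi$, and the total reward is 0. A budget set can omit at most one of these two actions, so $J^w=[1/2,2/3]$. Every policy has value $1/2$. Yet the weighted agent can be brought to believe any value up to $2/3$, and nothing outside this interval.

For the usual exploration schedules, the limit can be read off directly. Say that the $\rho_n$ *follow the tariff* $c$ if

$$-\log\rho_n(a|s)/\log n\to c(s,a)\quad\text{for every pair},$$

and if, for some $\kappa\in(0,1)$, eventually $\rho_n(a|s)\ge e^{-(\log n)^\kappa}$ whenever $c(s,a)=0$.

**Theorem 3.** *Let the $\rho_n$ follow $c$. Let $d$ be the least total price of a possible path from an initial state up to and including $x$, and assume $b=1-d>0$. Set*

$$B=\{h\in\mathcal H:c(h)<b\},\qquad\mathcal C=\{h\in\mathcal H:c(h)=b\}.$$

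*(i) If $\mathcal C$ is empty, then $z_n\to z(B)$ almost surely. Thus $Q^o_n\to\mathrm E_\pi[R;B]$ and, if $B$ is non-empty, $Q^w_n\to\mathrm E_\pi[R\,|\,B]$. The tariff may be random here.*

*(ii) Suppose the $\rho_n$ are deterministic, and $w_n(h)/\Lambda_n\to\gamma(h)\in(0,\infty)$ for each $h\in\mathcal C$. Then $z_n$ converges in distribution to*

$$z(B)+\sum_i u_i\,\gamma(h_i)\,(1,R_i).$$

*Here the $(u_i,h_i,R_i)$ are the points of a Poisson process with intensity $u^{-1}du\otimes\gamma^{-1}1_{\mathcal C}\,d\pi$, for $0<u\le1$.*

Theorems 2 and 3 are proved in Section 4. Under Assumption 1, the convergence theorem of [1] falls within the case $c=0$, since its hypotheses give $\rho_n(a|s)\ge\pi(a|s)e^{-\sqrt{\log n}}>0$ for large $n$.

A first consequence is that the agent can bound the error in its own limit.

**Corollary 1.** *Almost surely, if $N_n\to\infty$, $W_n/N_n\to\omega>0$ and $Q^w_n\to q$, then $\omega\le1$ and*

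$$|q-Q^\pi(x)|^2\le(1/\omega-1)\,\mathrm{Var}_\pi(R).$$

*In particular, if $N_n\to\infty$ and the two algorithms converge to the same non-zero value, that value is correct.*

*Proof.* Apply the Cauchy-Schwarz inequality to the covariance of $R$ and $1_B$. It shows that each point $(\omega,y)=z(B)$ satisfies

$$0\le\omega\le1,\qquad (y-\omega Q^\pi(x))^2\le\omega(1-\omega)\mathrm{Var}_\pi(R).$$

These conditions define a closed convex set, so they hold on $K$. Now use Theorem 1(iii) with $y=\omega q$. □

Next take the mixed policies of [1], with $\pi'_n=\pi'$ fixed. Call a pair *defiant* if $\pi(a|s)>0=\pi'(a|s)$, and let $D(h)$ count the defiant decisions of $h$.

**Corollary 2.** *Let $\theta_n=1-n^{-\alpha}$, where $\alpha>0$ and $1/\alpha$ is not an integer. Let $k$ be the least number of defiant choices needed to reach and use $x$ with the actions of $\pi$ and $\pi'$. If $k<1/\alpha$, then almost surely*

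$$Q^o_n\to\mathrm E_\pi[R;\;k+D<1/\alpha].$$

*Proof.* The price is 0 on the actions of $\pi'$, $\alpha$ on defiant pairs, and infinite elsewhere. Apply Theorem 3(i). □

The last corollary concerns Boltzmann exploration with logarithmic cooling, of the kind used in [11].

**Corollary 3.** *Suppose that transitions are deterministic, each state has a unique optimal action, and $x$ is the optimal first move. Let*

$$\rho_n(a|s)\propto\exp\big(\beta\,q_n(s,a)\log n\big),$$

*where $q_n$ converges almost surely to the optimal Q-values $Q^*$. Then, for all but finitely many $\beta>0$, and every $\pi$ that gives all actions positive probability, $Q^w_n$ converges almost surely to a value greater than $Q^*(x)-1/\beta$.*

*Proof.* The $\rho_n$ follow the tariff $c(s,a)=\beta(\max_{a'}Q^*(s,a')-Q^*(s,a))$, and $d=0$. The Bellman equation makes the costs telescope:

$$c(h)=\beta\,(Q^*(x)-\mathrm E[R|h]).$$

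The MDP has no cycles, by Assumption 1(b), so only finitely many $\beta$ give some continuation a cost of exactly 1. For the others, Theorem 3(i) gives the limit $\mathrm E_\pi[R|B]$. Here $B$ is the non-empty set where $\mathrm E[R|h]>Q^*(x)-1/\beta$. □

For instance, let $x$ be followed by a chain of 100 choices between rewards 1 and 0, and take $\beta=0.3$. Every pair is visited infinitely often. The uniform policy has value 50, but its weighted estimate converges to about 97.03.

## 3 Values that cannot be learnt

The weights may be arbitrarily large and may depend on the past, so Theorem 1 cannot come from a law of large numbers. Instead, the proof shows that an agent kept above the permitted range must keep risking a fall back into it.

### 3.1 Erasing loops

**Lemma 1.**

*(a) Under any Markov policy $\rho$, from any state, the probability that given pairs $(s_1,a_1),\dots,(s_m,a_m)$ are all used, in that order, is at most $\prod_i G\rho(a_i|s_i)$.*

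*(b) There is a finite set $\mathcal H_0\subset\mathcal H$ such that the decisions of each $h\in\mathcal H$ contain those of some $h'\in\mathcal H_0$ as a subsequence. The same holds for the possible paths from an initial state to $x$.*

*(c) There is a $\pi_0>0$ such that $\pi(B)\ge\pi_0$ for every non-empty budget set.*

*Proof.* From any state, the expected number of uses of $(s,a)$ is at most $G\rho(a|s)$. The strong Markov property then gives (a).

For (b), whenever decisions $i<j$ are taken in the same state, delete decisions $i,\dots,j-1$. The result is still possible, and repeating this leaves at most $|\mathcal S|$ decisions.

Deletions do not increase cost. So every non-empty budget set meets $\mathcal H_0$, which gives (c). □

In particular, $J^w$ is bounded.

### 3.2 The risk of a crash

The logarithm will serve as a Lyapunov function, as in Lamperti's recurrence criteria [6]. The argument also uses the Robbins-Siegmund theorem [9]: if $Z_n,\zeta_n\ge0$ are adapted and $\mathrm E[Z_n|\mathcal F_{n-1}]\le Z_{n-1}+\zeta_{n-1}$, then $Z_n$ has a finite limit almost surely on the event $\sum\zeta_n<\infty$.

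**Lemma 2.** *Let $Y$ be a $\pi$-integrable function of the continuation and its rewards, and let $u\in\mathbb R$ and $\epsilon>0$. Suppose that*

$$\mathrm E_\pi[Y;B]\le u-4\epsilon\tag{2}$$

*for every budget set $B$, the empty set being exempt if $u=0$. Then, almost surely,*

$$M_n=\sum_{j\le n}I_j(w_jY_j-u)$$

*does not tend to $+\infty$.*

*Proof.* Choose $l\ge1$ such that $F=\{|h|\le l,\ |Y|\le l\}$ satisfies $\mathrm E_\pi[|Y|;F^c]\le\epsilon$.

Any behaviour policy $\rho$ defines a tariff

$$c(s,a)=\log\frac{\max_{a'}\rho(a'|s)}{\rho(a|s)}.$$

The maximum lies between 1 and the reciprocal of the number of actions. So there is an $A$, independent of $\rho$, such that

$$e^{c(h)}/A\le w(h)\le Ae^{c(h)}\qquad(h\in\mathcal H,\ |h|\le l).\tag{3}$$

Choose $T\ge2$ so large that

$$\epsilon T\ge A,\qquad (A/T)\log(1+lT/A)\le\epsilon.$$

Choose $\lambda\ge1$ so large that every $m\ge\lambda-u$ satisfies

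$$m\ge1,\qquad (u-\epsilon)/m\le\log(1+u/m)\le1.\tag{4}$$

Call episode $n$ a *crash* if $M_{n-1}\ge\lambda>M_n$. Condition on a past with $M_{n-1}\ge\lambda$, and on $I_n=1$. Write $D$ for the event of a crash and $\chi$ for its conditional probability. Put $m=M_{n-1}-u$, so that $M_n=m+wY$. Let $c$ be the tariff of $\rho=\rho_n$, and consider the budget set

$$B=\{h\in\mathcal H:c(h)<\log(Tm)\}.$$

*First case: $B$ satisfies (2).* On $\mathcal H\cap D^c$, define

$$\phi=(m/w)\log(1+wY/m)\le Y.$$

Split $\mathrm E_\pi[\phi;D^c]$ into three parts.

- The part on $F^c$ is at most $\epsilon$.
- On $F\setminus B$, equation (3) gives $w/m\ge T/A$. Since $t^{-1}\log(1+lt)$ decreases in $t$, this part is at most $\epsilon$.
- The part on $F\cap B$ is at most $\mathrm E_\pi[Y;B]+\epsilon+l\,\pi(F\cap B\cap D)$. On this set $w\le ATm$, so (1) gives $\pi(F\cap B\cap D)\le ATm\chi$.

Hence $\mathrm E_\pi[\phi;D^c]\le u-\epsilon+lATm\chi$. By (1) and (4),

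$$\begin{aligned}
\mathrm E_\rho[\log M_n-\log M_{n-1};D^c]
&=\frac{\mathrm E_\pi[\phi;D^c]}{m}-(1-\chi)\log(1+u/m)\\
&\le(lAT+1)\chi .
\end{aligned}$$

*Second case: $u=0$ and $B$ is empty.* Let $c_0\ge\log(Tm)$ be the least cost in $\mathcal H$. The continuations of cost $c_0$ form a non-empty budget set $B_0$. Put $L=B_0\cap F\cap\{Y\le-\epsilon\}$. By (2),

$$-3\epsilon\ge\mathrm E_\pi[Y;B_0\cap F]\ge-l\pi(L)-\epsilon,$$

so $\pi(L)\ge2\epsilon/l$. On $L$, equation (3) gives $w\ge Tm/A\ge m/\epsilon$, so $M_n\le0$ and the episode is a crash. Therefore

$$\chi\ge\rho(L)\ge\frac{2\epsilon}{lA}\,e^{-c_0}.$$

On the other hand, $\rho(a|s)\le e^{-c(s,a)}$. So Lemma 1 bounds $\rho(w>0)=\rho(\mathcal H)$ by a constant times $e^{-c_0}$, and hence by a constant times $\chi$. If $w=0$, then $M_n=M_{n-1}$.

*Combining the cases.* Call episode $n$ an *accident* if it is a crash in the first case, or if it has $I_nw_n>0$ in the second. Every crash is an accident. Let $\chi_n$ be the probability of a crash given $\mathcal F_{n-1}$ alone. Episodes with $I_n=0$ leave $M_n$ unchanged. So there is a constant $C$ such that, whenever $M_{n-1}\ge\lambda$,

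$$\begin{aligned}
P(\text{accident}\,|\,\mathcal F_{n-1})&\le C\chi_n,\\
\mathrm E[\log M_n-\log M_{n-1};\text{ no accident}\,|\,\mathcal F_{n-1}]&\le C\chi_n.
\end{aligned}\tag{5}$$

Fix $k$. For $n\ge k$, let $Z_n=\log M_n$ if $M_k\ge\lambda$ and episodes $k+1,\dots,n$ contain no accident. Let $Z_n=0$ otherwise. Then $Z_n\ge0$, and (5) gives

$$\mathrm E[Z_n|\mathcal F_{n-1}]\le Z_{n-1}+C\chi_n.$$

So, for every $k$, the sequence $Z_n$ has a finite limit almost surely on the event $\sum\chi_n<\infty$.

Now suppose $M_n\to\infty$. There are then finitely many crashes, so $\sum\chi_n<\infty$ by Lévy's lemma. By (5) and the same lemma, there are finitely many accidents. For some $k$, this makes $Z_n=\log M_n\to\infty$. So the event $M_n\to\infty$ has probability zero. □

### 3.3 Proving Theorem 1

Take $\xi\in\mathbb Q^2$ and a rational $u>\max_{z\in K}\xi\cdot z$. Lemma 2 applies to $Y=\xi\cdot(1,R)$, with $M_n=N_n(\xi\cdot z_n-u)$. So, almost surely on the event $N_n\to\infty$,

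$$\liminf\,\xi\cdot z_n\le\max_{z\in K}\xi\cdot z\qquad\text{for all }\xi\in\mathbb Q^2 .$$

The choices $\xi=(0,\pm1)$ give (i). Any point outside the compact convex set $K$ is strictly separated from it by a rational $\xi$, which gives (iii).

For (ii), take a rational $q>\max J^w$, and set $Y=R-q$ and $u=0$. By Lemma 1(c), every non-empty budget set has

$$\mathrm E_\pi[Y;B]\le-(q-\max J^w)\pi_0.$$

So, almost surely, $W_n(Q^w_n-q)$ does not tend to $+\infty$. If $W_n\to\infty$, it follows that $\liminf Q^w_n\le\max J^w$. Replacing $R$ by $-R$ gives $\limsup Q^w_n\ge\min J^w$. □

## 4 Values that are learnt

### 4.1 Light and heavy weights

The remaining results use the classical truncation method. It is set up step by step along the continuation, so that it also covers Appendix A.

Let $w^t_n$ be the product of the first $\min(t,|h|)$ factors in (1). A *stream* is a sequence $(Y^t)_{t\ge0}$ with three properties:

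- $Y^t$ is determined by the continuation and its rewards up to the arrival in $s_{t+1}$;
- $Y^t=0$ if $t>|h|$;
- $\|Y^t\|_{L^2(\pi)}\le C\nu^t$, for some $C$ and some $\nu\in(0,1)$.

Define the score of episode $n$, and its truncated mean, by

$$X_n=I_n\sum_tw_n^tY^t_n,\qquad m_n=\sum_t\mathrm E_\pi[Y^t;\,w^t_n\le\Lambda_n].$$

The main example is $Y^t=(1,R)1_{\{|h|=t\}}$, which is a stream by Assumption 1 and the geometric tails. Its scores sum to $(W_n,WR_n)$.

Put $g_n=(\log\Lambda_n)^2$ and $\ell_n=(\log\log\Lambda_n)^2$. Call episode $n$ *clear* if, for each $t\le\ell_n$, it holds $\pi$-almost surely that

$$Y^t\ne0\quad\Longrightarrow\quad w^t_n\le\Lambda_n/g_n\ \text{ or }\ w^t_n\ge\Lambda_ng_n.$$

**Lemma 3.** *Almost surely, if $\Lambda_n\to\infty$ and all but finitely many episodes are clear, then*

$$\frac1{\Lambda_n}\sum_{j\le n}(X_j-p_jm_j)\to0.$$

*Proof.* Set $e_j=p_j/(\Lambda_jg_j)$. Then

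$$\sum_je_j\le\int_{16}^\infty\frac{dv}{v(\log v)^2}<\infty.$$

Call a term of $X_j$ *long* if $t>\ell_j$. Among the other terms, call it *heavy* if $w^t_j\ge\Lambda_jg_j$, and *light* if $w^t_j\le\Lambda_j/g_j$. A clear episode almost surely has no other non-zero terms.

The absolute values of the long terms have total conditional expectation $O(p_j\nu^{\ell_j})=O(p_j/g_j)$. After division by $\Lambda_j$, they therefore have an almost surely finite sum over $j$. By Kronecker's lemma, they contribute $o(\Lambda_n)$. The same bound disposes of the terms of $p_jm_j$ with $t>\ell_j$.

Under $\rho_j$, the sequence $(w^t_j)_t$ is a non-negative martingale starting at 1. By the maximal inequality, episode $j$ has a heavy term with conditional probability at most $e_j$. So only finitely many episodes have one.

Let $X'_j$ be the sum of the light terms. By Minkowski's inequality and a change of measure,

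$$\mathrm E\big[|X'_j|^2\,\big|\,\mathcal F_{j-1}\big]\le p_j\frac{\Lambda_j}{g_j}\Big(\sum_t\|Y^t\|_{L^2(\pi)}\Big)^2=O(\Lambda_j^2e_j).$$

Since $\Lambda_j$ is $\mathcal F_{j-1}$-measurable, the series $\sum_j(X'_j-\mathrm E[X'_j|\mathcal F_{j-1}])/\Lambda_j$ is a martingale bounded in $L^2$. It converges, and Kronecker's lemma applies again. Finally, in a clear episode, $\mathrm E[X'_j|\mathcal F_{j-1}]$ is exactly the part of $p_jm_j$ with $t\le\ell_j$. □

### 4.2 Proving Theorem 2

It suffices to reach each point of $K$. Indeed, $J^o$ is the projection of $K$ onto its second coordinate. For $J^w$, consider the closed convex hull of the $z(B)$ with $B$ non-empty. Its first coordinate is at least $\pi_0$, so the ratio of the coordinates maps it onto a compact interval containing $J^w$.

Call a tariff *regular* if its prices are finite and no $h\in\mathcal H$ costs exactly 1. Every budget set has the form $B_c=\{c(h)<1\}$ for a regular $c$. To see this, replace infinite prices by the budget, lower the budget slightly, and rescale.

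For a regular $c$, let $\rho_{c,v}(a|s)\propto v^{-c(s,a)}$, where $v\ge16$. Each state has a free action, so the normalising constants lie between 1 and the number of actions. The weights of this policy therefore satisfy

$$\log w(h)=c(h)\log v+O(|h|)\qquad(h\in\mathcal H),$$

uniformly in $v$. The costs are bounded away from 1, and $0\le\Lambda_n-\Lambda_{n-1}\le1$. So for each $k$ there is a threshold $v(c,k)$ with the following property. If $\Lambda_{n-1}\ge v(c,k)$ and $\rho_n=\rho_{c,\Lambda_{n-1}}$, then episode $n$ is clear for the main stream, and

$$|m_n-z(B_c)|\le1/k.\tag{6}$$

Now fix $z\in K$. For each $k$, choose a finite list $L_k$ of regular tariffs, with repetitions allowed, whose points $z(B_c)$ average to within $1/k$ of $z$. By making the list long, include the zero tariff in it.

Form a sequence $c_4,c_5,\dots$ from copies of $L_1$, then copies of $L_2$, and so on. Use each list at least once. Move on from $L_k$ after the first complete copy at which the index $i$ satisfies

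$$i\ge k|L_{k+1}|\qquad\text{and}\qquad i^2\ge\max_{c\in L_{k+1}}v(c,k+1).$$

The first condition makes incomplete copies negligible, so the Cesàro means of $z(B_{c_i})$ converge to $z$.

Define the behaviour policies by

$$\rho_n=\rho_{c_i,\Lambda_{n-1}}\qquad\text{when }i^2\le\Lambda_{n-1}<(i+1)^2.$$

By induction, $\rho_n$ and $\Lambda_n$ are deterministic. Within block $i$, all action probabilities are bounded below, and hence so is $p_n$. So each block ends, and $\Lambda_n\to\infty$. Since $p_n\le1$, no block is skipped, and the $p_n$ of block $i$ sum to $2i+O(1)$.

The second condition above makes all but finitely many episodes clear, with (6) holding for $k\to\infty$. Summation by parts then gives $\Lambda_n^{-1}\sum_{j\le n}p_jm_j\to z$. By Lemma 3, and because $N_n/\Lambda_n\to1$, it follows that $z_n\to z$ almost surely.

The zero tariff gives the uniform policy, which is thus followed in infinitely many independent episodes. So every possible history almost surely appears infinitely often. □

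### 4.3 Proving Theorem 3

A cheapest path to $x$ gives $p_n\ge n^{-d-o(1)}$. Lemma 1(a,b) gives $p_n\le n^{-d+o(1)}$. Since $b=1-d>0$,

$$\Lambda_n=n^{b+o(1)}.$$

Choose $\delta>0$ such that no sum of prices, other than $b$ itself, lies within $\delta$ of $b$. Choose an integer $M$ such that any $M$ decisions of positive price cost more than $b$.

Consider any sequence of at most $\ell_n$ decisions allowed by $\pi$. The numerators $\pi(a|s)$, and the denominators of the free decisions, change the logarithm of its weight by $O(\ell_n(\log n)^\kappa)=o(\log n)$.

If the sequence costs less than $b$, it has fewer than $M$ priced decisions. If it costs more than $b$, then some $M$ or fewer of its priced decisions already cost at least $b+\delta$, and the remaining denominators can only increase its weight. So, uniformly over these sequences,

$$\text{weight}\le n^{b-\delta+o(1)}\ \text{ if cost}<b,\qquad
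\text{weight}\ge n^{b+\delta-o(1)}\ \text{ if cost}>b.\tag{7}$$

Take the stream $Y^t=(1,R)1_{\{|h|=t,\ h\notin\mathcal C\}}$. By (7), all late episodes are clear, and $m_n\to z(B)$ by dominated convergence. By Lemma 3, the contribution to $z_n$ from outside $\mathcal C$ converges almost surely to $z(B)$.

This proves (i). When $\mathcal C$ is empty, the stream is the main one and does not depend on $c$, which is why the tariff may be random.

For (ii), let $U_n$ be the contribution of $\mathcal C$ to $(W_n,WR_n)/\Lambda_n$. Fix $\xi\in\mathbb R^2$, and put

$$y=\xi\cdot(1,R),\qquad\psi(v)=(e^{ivy}-1)/v.$$

The episodes are independent, so (1) gives

$$\mathrm E\,e^{i\xi\cdot U_n}=\prod_{j\le n}(1+a_{nj}),\qquad
a_{nj}=\frac{p_j}{\Lambda_n}\,\mathrm E_\pi[\psi(w_j/\Lambda_n);\mathcal C].$$

Since $|\psi|\le|y|$, one has $\sum_j|a_{nj}|^2\to0$.

For fixed $h\in\mathcal C$ and fixed rewards, $\psi$ is Lipschitz and $w_j=(\gamma+o(1))\Lambda_j$. The points $\Lambda_j/\Lambda_n$ have spacings $p_j/\Lambda_n$, which tend uniformly to zero. Riemann sums and dominated convergence therefore give

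$$\mathrm E\,e^{i\xi\cdot U_n}\to\exp\mathrm E_\pi\Big[\int_0^1\frac{e^{i\gamma uy}-1}{\gamma u}\,du\,;\ \mathcal C\Big].$$

This is the characteristic function of the stated Poisson sum. That sum converges absolutely, since the expected total norm of its terms is $\mathrm E_\pi[|(1,R)|;\mathcal C]$. As $N_n/\Lambda_n\to1$, part (ii) follows. □

*Remark 1.* In the counter-example of [1], $\pi$ chooses evenly between rewards $-1$ and $-3$, while $\pi'$ always takes $-3$. Failure for $\theta_n=1-1/n$ is stated there without proof. Theorem 3(ii) gives the limits in distribution

$$Q^o_n\to-\frac32-S,\qquad Q^w_n\to-\frac{3+2S}{1+2S},$$

where $S$ has the generalised Dickman law with parameter $1/2$. This single-history case also follows from [7].

## A Note on per-decision and doubly robust agents

The usual refinements of importance sampling also run into the budget. Fix a table $\hat Q$. Put $\hat V(s)=\sum_a\pi(a|s)\hat Q(s,a)$, with $\hat V=0$ on terminal states, and let $r_t$ be the reward at step $t$. The doubly robust estimate [5] is $\hat Q(x)+N_n^{-1}\sum_{j\le n}X_j$, for the stream

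$$Y^t=\big(r_t+\hat V(s_{t+1})-\hat Q(s_t,a_t)\big)1_{\{t\le|h|\}}.$$

The choice $\hat Q=0$ gives per-decision importance sampling [8].

**Proposition 1.** *In the setting of Theorem 3, suppose that no initial segment of any $h\in\mathcal H$ costs exactly $b$. Let $\tau$ be the first decision at which the running cost exceeds $b$, with $\tau=\infty$ if there is none. Then the doubly robust estimate converges almost surely to*

$$Q^\pi(x)+\mathrm E_\pi\big[(\hat Q-Q^\pi)(s_\tau,a_\tau);\ \tau<\infty\big].$$

*Proof.* By (7) and Lemma 3, the limit is $\hat Q(x)+\sum_t\mathrm E_\pi[Y^t;t<\tau]$.

The event $t<\tau$ is determined by the first $t$ decisions. So, within each expectation, $\hat V(s_{t+1})$ may be replaced by $\hat Q(s_{t+1},a_{t+1})$, read as zero at termination. The sum then telescopes, and the limit equals

$$\mathrm E_\pi\Big[\sum_{t<\tau}r_t+\hat Q(s_\tau,a_\tau)1_{\{\tau<\infty\}}\Big].$$

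By the strong Markov property, the same expression with $Q^\pi$ in place of $\hat Q$ equals $Q^\pi(x)$. Subtracting gives the result. □

So, even though the agent knows its behaviour policies exactly, it never corrects its table at the point where the budget runs out.
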